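# Minimax-Optimal Memory Gating with a Finite Bank and Unknown Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with a finite memory bank benefits from a fact, and learns about it, only while the fact is stored. Ji et al. (2026) evaluate memory gates by the retrievals that a first-in-first-out (FIFO) bank of $B$ slots can serve. Their regret analysis, however, treats a surrogate with no eviction, a fixed storage price and a known delay quantile. We determine the minimax regret of the finite-bank problem itself. For $T\ge 4B$ i.i.d. facts with a linear utility in dimension $d\ge2$, it is
$$\tilde\Theta\big(T\wedge(\sqrt{dT}+B)\big),$$
under both FIFO and free eviction. The benchmark is the exact optimum among dynamic policies that know the model and decide from the facts seen so far. When requests at different ages are conditionally independent, this is the optimum over all policies. The learner knows neither the utility, the feature law nor the delay law, and no delay parameter enters the bound. The upper bound extends to general utility classes, and the term $B$ is necessary even when the utility is known. The result is statistical: our algorithm is not computationally efficient.

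## 1 Introduction

A language-model agent extracts more facts from its conversations than it can keep. A memory gate chooses which facts enter the bank, and later retrievals show which choices paid off. Ji et al. (2026) model this process as contextual apple tasting with delayed feedback. Their Warm-Start UCB has regret $\tilde O(T\epsilon\wedge(d\sqrt T+md)/\kappa_m)$ against a fixed threshold on utility. Here $\epsilon$ is the warm-start error, and $\kappa_m$ is the known probability that a delay is at most $m$.

Their experiments measure a different objective, the retrieval-hit retention rate. Admission to a full bank evicts the oldest fact, and a request counts only if its fact is still present. They observe that typical delays exceed some of their budgets, so a fact can disappear before producing any feedback. They leave capacity-dependent costs and repeated use of a fact as open directions.

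The two objectives can disagree completely. Suppose all facts look alike and each is requested once, in its $2B$-th round. A threshold rule admits everything or nothing, and in a FIFO bank both choices earn zero hits. Admitting every second fact earns at least $T/2-B$. We therefore ask:

> *How much does it cost to learn to run a finite memory bank optimally, when eviction destroys both the reward and the feedback?*

The optimal policy solves a dynamic program with exponentially many states, and it depends on two unknown nonparametric distributions. Near-optimal policies can be very different: some keep many facts briefly, while others keep a few for a long time. Moreover, each change of policy can waste $B$ stored facts, which limits how many policies the learner can try.

Our contributions are as follows.

- We give an algorithm with regret $\tilde O(\sqrt{dT}+B)$ for the number of hits actually served. It needs no delay window, moment bound, mixing condition or extra memory. For a finite utility class $\mathcal G$, the dimension is replaced by $1+\log|\mathcal G|$.
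- We prove a lower bound that matches up to logarithmic factors. Capacity thus enters additively, with no factor of $d$ or $\sqrt T$. The $\Omega(B)$ term persists under a perfect warm start for the utility.
- We show that polylogarithmically many retention schedules suffice to explore on behalf of all plausible optimal policies. Monotonicity lets us cover scores and ages separately, and a rescaling argument joins the two estimates.

**Notation.** We write $[n]=\{1,\dots,n\}$, $x\wedge y=\min\{x,y\}$ and $\mathbf 1_{\ge a}(\ell)=\mathbf 1\{\ell\ge a\}$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides fixed powers of $\log(2T)$. For a function $g$ of a random feature, $g^\downarrow$ is its nonincreasing quantile function on $[0,1]$. Integrals without a stated measure are Lebesgue integrals on $[0,1]$. The length of an interval $b$ is $|b|$, and $\operatorname{osc}_b q=\sup_b q-\inf_b q$.

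## 2 Related Work

**Memory Retention for Agents.** The closest work is Ji et al. (2026), from which we take the linear utility, the hit objective and the FIFO protocol. Kang et al. (2026) formulate retention as constrained sequential optimization and compare learned policies with the optimum on small instances. Sun et al. (2026) analyze Thompson sampling for eviction from a fixed pool of items with stationary utilities. Bhattacharjee and Mahajan (2022) compare a learner with memory-limited experts on arbitrary streams. To our knowledge, no earlier work determines the regret against the optimal dynamic retention policy when eviction censors the feedback.

**Learning with One-Sided and Delayed Feedback.** Apple tasting is due to Helmbold et al. (2000), and Vernade et al. (2020) study linear bandits with delayed conversions. For loss-independent delays in linear bandits, Schlisselberg et al. (2026) obtain a dimension-free additive penalty of the order of the mean delay. Ryabchenko et al. (2025, 2026) limit how many pending rounds can be tracked. Their capacity restricts observations only. Ours also determines the reward of the learner and of the comparator.

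**Caching and Reusable Resources.** Our product form for request rates is that of the shot-noise model (Traverso et al., 2013; Leconte et al., 2016). The caching regret bounds of Paschos et al. (2019) and Bura et al. (2020) compare with a static cache, and evicted items can be fetched again. For reusable resources, Zhang and Cheung (2022) obtain a $1-\tilde O(B^{-1/2})$ fraction of a linear-programming benchmark, up to a learning error. That guarantee allows linear regret at fixed $B$. Weber et al. (2024) learn optimal admission in Markovian queues with finitely many job classes.

**Techniques.** We use policy elimination and low-variance exploration (Dudík et al., 2011), pairwise tests in the style of Birgé (1983), and the independence of sequential ranks (Rényi, 1962; Vovk et al., 2005). The monotonicity proof is the exchange argument of Myerson (1981). The second-moment bound follows an idea of Khas'minskii (1959).

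## 3 Algorithm and Analysis

### 3.1 Problem Setup

#### 3.1.1 Interaction Protocol

The facts $(x_t,N_t)$, $t\in[T]$, are i.i.d. The feature $x_t\in\mathcal X$ has an unknown law $P$. The nondecreasing function $N_t(a)$ counts the requests for fact $t$ in rounds $t,\dots,t+a-1$.

The bank starts empty. In round $t$, the learner sees $x_t$ and chooses $\mathcal M_t\subseteq\mathcal M_{t-1}\cup\{t\}$ with $|\mathcal M_t|\le B$. It then observes, and is credited with, that round's requests for each fact in $\mathcal M_t$. All other requests go unseen. We treat two disciplines at once.

- **FIFO.** The learner only adds or skips the new fact. Adding to a full bank evicts the oldest fact.
- **Free eviction.** Every update of the above form is allowed.

**Assumption 1.** There are an unknown utility $\eta:\mathcal X\to[0,1]$ and an unknown nondecreasing $F:\{0,\dots,T\}\to[0,1]$, with $F(0)=0$, such that
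$$\mathbb E[e^{zN_t(a)}\mid x_t]\le\exp\big((e^z-1)\,\eta(x_t)F(a)\big)\qquad\text{for all }z\in\mathbb R\text{ and all }a.$$

In particular, $\mathbb E[N_t(a)\mid x_t]=\eta(x_t)F(a)$. The assumption covers the single-conversion model of Ji et al., where $N_t(a)=y_t\mathbf 1\{D_t<a\}$, $y_t\sim\mathrm{Bernoulli}(\eta(x_t))$, and the independent delay $D_t$ has any law. It also covers repeated use, with conditionally independent Bernoulli or Poisson requests at each age.

**Assumption 2.** The learner knows a finite class $\mathcal G$ of *scores* $g:\mathcal X\to[0,1]$, one of which is uniformly within $1/T$ of $\eta$.

If $\eta(x)=\langle\theta^\star,x\rangle$ on a known set $\mathcal X\subseteq\mathbb R^d$, this holds with $|\mathcal G|\le(3T)^d$. Take a $1/T$-net of the linear functions bounded by one on $\mathcal X$, and clip it to $[0,1]$.

#### 3.1.2 Learning Objective

The *lifetime* $L_t$ is the number of rounds that fact $t$ spends in the bank. The total number of hits is $\sum_tN_t(L_t)$, the numerator of the retention rate of Ji et al.

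Let $\mathrm{OPT}$ be the largest expected number of hits of a policy that obeys the same discipline, knows $(P,\eta,F)$, and decides from the features seen so far. Such a policy may use the time and the contents and ages of the whole bank. We define
$$\mathrm{Regret}(T)=\mathrm{OPT}-\mathbb E\sum_{t=1}^TN_t(L_t).$$

**Remark 1.** Suppose the increments of $N_t$ are independent given $x_t$. The event $\{L_t\ge a\}$ is decided before the $a$-th increment is seen, so every policy earns $\mathbb E\sum_t\eta(x_t)F(L_t)$. Future features are independent of the past, so dynamic programming shows that $\mathrm{OPT}$ is then the optimum over *all* online policies. With dependent increments, as in the single-conversion model, reacting to individual hits can earn more than $\mathrm{OPT}$. We do not compete with such policies in that case.

### 3.2 Planning on Ranks

Append to each feature an independent uniform tie-breaker $\xi$. The *rank* of $x$ under $g$ is
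$$u_g(x)=P(g>g(x))+\xi\,P(g=g(x)).$$
It is uniform on $[0,1]$, and $g(x)=g^\downarrow(u_g(x))$ almost surely. Planning on ranks lets us vary the score from one fact to the next without restarting the retention policy.

**Candidates.** A candidate is a triple $M=(g_M,F_M,Q_M)$. Here $g_M\in\mathcal G$, the function $F_M$ is as in Assumption 1, and $Q_M:[0,1]\to[0,1]$ is a nonincreasing step function that guesses $g_M^\downarrow$. The values of $F_M$ and $Q_M$, and the breakpoints of $Q_M$, are multiples of $1/T$. There are finitely many candidates.

Let $V_h(M)$ be the optimal value of $\mathbb E\sum_tQ_M(U_t)F_M(L_t)$ over $h$ rounds, when i.i.d. uniform ranks $U_t$ arrive at an initially empty bank. The state of this dynamic program consists of the ages and $Q_M$-values of the stored facts. For horizon $T$, fix a Markov policy that is optimal from every round and state, and that uses $U_t$ only through $Q_M(U_t)$.

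**Schedules.** A *schedule* $\sigma$ of $M$ is a segment of this policy, specified by a starting round, a starting state and a length $h$. Number its new facts $1,\dots,h$. Define their lifetimes $L_t$ by letting the policy continue to its horizon on fresh ranks. Write
$$\sigma[y,\Psi]=\mathbb E\sum_{t\le h}y(U_t)\Psi(L_t),\qquad w_\sigma(u)=\sum_{t\le h}\mathbb E[F_M(L_t)\mid U_t=u].$$
Thus $\sigma[y,F_M]=\int yw_\sigma$. By Lemma 8, $w_\sigma$ is nonincreasing. A schedule of length at most $2n$ *splits* into a schedule of length at most $n$ followed by a mixture of such schedules, all of the same candidate.

**Runs.** Running a schedule requires a partition of $[0,1]$ into intervals called *bins*, rank estimates $\hat u_g$, a distribution $\lambda$ on scores, and a probe rate $\gamma$. The $t$-th fact of the run is handled as follows.

1. With probability $\gamma$, the fact is a *probe* and receives a uniform point of $[0,1]$. Otherwise it receives the point $\hat u_g(x_t)$ for a fresh $g\sim\lambda$. Let $S_t$ be the bin containing the point.
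2. Draw $Z_t$ uniformly from $S_t$. Give the schedule the rank $U_t=(\#\{i<t:Z_i<Z_t\}+\xi_t')/t$, where $\xi'_t$ is a fresh uniform variable.
3. Copy the schedule's decisions about the facts of this run.

The $U_t$ are exactly i.i.d. uniform, although $P$ is unknown (Lemma 11). Given all the $Z_t$ and $U_t$, the features are independent with laws $\mathrm{Law}(x_t\mid S_t)$.

The third instruction is feasible from any real bank. Under FIFO, a fact stays until $B$ further admissions, whatever the bank held before. Under free eviction, we first empty the bank. Let $L_t'$ be the part of $L_t$ that falls within the run. Then $L'_t=L_t$ for all but at most $B$ facts.

### 3.3 Online Elimination

Let $\Lambda$ be the least power of two above $C_0\log(2T)$, for a large absolute constant $C_0$. Let $\beta=\Lambda(1+\log|\mathcal G|)$. In epoch $n=1,2,4,\dots$, set
$$\epsilon=\sqrt{\beta/n},\qquad r=r_n=\text{the least power of two}\ \ge\sqrt{n\beta}+B,\qquad\rho=\rho_n=\Lambda^3r.$$

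The data identify only the product $\eta F$, so we sort the surviving candidates by scale. For $s=1,\frac12,\frac14,\dots$, the *group* $\mathcal C^s$ contains the survivors with $s/2<\int Q_M\le s$. The group is *active* if $ns\ge\rho_n$. Since $r_{2n}\le2r_n$, an active group stays active. We write $\Sigma$ for the set of schedules of length at most $n$ of the current members of $\mathcal C^s$. The algorithm has four components.

**Testing.** For candidates $M,M'$ and an age $a$, put $G=g_MF_M(a)$, $G'=g_{M'}F_{M'}(a)$ and $\phi=(G'-G)/(G'+G)$, with $0/0=0$. A run *refutes* $M$ if, for some $M'$ and $a$,
$$\sum_{t:L'_t\ge a}\phi(x_t)\big(N_t(a)-G(x_t)\big)>\frac14\sum_{t:L_t'\ge a}\phi(x_t)(G'-G)(x_t)+\beta.$$

**Covering ages.** For $y:[0,1]\to[0,1]$, let $c_y(a)=\max_{\sigma\in\Sigma}\sigma[y,\mathbf 1_{\ge a}]$. For each $j\ge0$ with $2^j\le c_y(1)$, the procedure $\mathrm{Cover}(y)$ finds the largest $a'$ with $c_y(a')\ge2^j$. It runs a schedule attaining $c_y(a')$ a total of $\Lambda^3$ times. The procedure ends with one run of length exactly $n$. Whenever $c_y(a)\ge1$, one of the repeated schedules satisfies
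$$\sigma[y,\mathbf 1_{\ge a'}]=c_y(a')\ge c_y(a)/2\qquad\text{for some }a'\ge a.\tag{1}$$

**Building bins.** Let $\bar w=\max_{\sigma\in\Sigma}w_\sigma$, and start with $p=0$ and level $i=0$. Put $p'=p+2^i\rho/n$, cut the bin $(p,p'\wedge1]$, and set $W=n2^{-i}$ on it. Call this bin *full* if $p'\le1$ and $\bar w(p')\ge n2^{-i}$. Otherwise increase $i$ by one. Repeat from $p'$ until $[0,1]$ is covered, with the point $0$ joining the first bin.

The weight $W$ is nonincreasing, and at most $\Lambda$ bins are not full. Since $\bar w\le n$ is nonincreasing and $n/\rho$ is an integer,
$$\bar w\le2W,\qquad W\le\bar w\text{ on full bins},\qquad|b|\ge\rho/n,\qquad\int_bW\le\rho.\tag{2}$$
The last inequality is an equality except possibly for the last bin.

**Covering scores.** Let $c_1$ be the function used by $\mathrm{Cover}(1)$ in Stage 1 of Algorithm 1 below. After that stage, define the set of relevant ages
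$$\mathcal A=\{a\in[T]:c_1(a)F_M(a)\ge\Lambda r\text{ for some }M\in\mathcal C^s\}.$$
For each level $i$ with a full bin, let $\sigma_i$ attain $\bar w$ at the right end of the last such bin. Let $M_i$ be its candidate, and put
$$\mathcal A_{ij}=\{a\in\mathcal A:2^{-j-1}<F_{M_i}(a)\le2^{-j}\}.$$
Assign each full bin $b$ of level $i$ to the *class* $k=(i,j)$ whose $j$ maximizes $\sigma_i[\mathbf 1_b,F_{M_i}\mathbf 1_{\mathcal A_{ij}}]$. There are at most $\Lambda^2$ classes. Let $I_k$ be the union of the bins in class $k$. From $n$ fresh features, Lemma 12 constructs a distribution $\lambda$ on the surviving scores such that, for every surviving score $g$,
$$\sum_k\mathbb E\frac{\mathbf 1\{\hat u_g\in I_k\}}{\pi_k+\epsilon^2}\lesssim\Lambda^2,\qquad\text{where }\pi_k(x)=\mathbb P_{g'\sim\lambda}(\hat u_{g'}(x)\in I_k).\tag{3}$$

> **Algorithm 1: Rank-Schedule Elimination**
>
> Initially all candidates survive. For each power of two $n\le T$, in increasing order, and each active nonempty group $\mathcal C^s$, perform the following *step* $(n,s)$.
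>
> **Stage 1.** Execute $\mathrm{Cover}(1)$ with any surviving score and $\gamma=r/(ns)$. Use the bins and rank estimates of step $(n/2,s)$, or a single bin if there was no such step. From the last $n$ features, compute the empirical ranks $\hat u_g$ and empirical quantile functions $\hat g^\downarrow$. Discard every candidate, in any group, that is refuted or has $\|Q_M-\hat g_M^\downarrow\|_1>2\epsilon$. End the step if $\mathcal C^s$ is empty.
>
> **Stage 2.** Build new bins and classes. Choose $M_0\in\mathcal C^s$, and execute $\mathrm{Cover}(Q_{M_0})$ with any surviving score and $\gamma=0$.
>
> **Stage 3.** Compute $\lambda$ from the last $n$ features. Run each $\sigma_i$ a total of $\Lambda^3$ times, with $\lambda$ and $\gamma=0$. Discard all candidates refuted in Stages 2 and 3.
>
> Stop at round $T$. If the loop ends earlier, skip the remaining facts.

**Theorem 1.** Under Assumptions 1 and 2, for every $B\ge1$ and under either discipline, Algorithm 1 satisfies
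$$\mathrm{Regret}(T)=\tilde O\Big(\sqrt{T(1+\log|\mathcal G|)}+B\Big).$$
For linear utilities, this is $\tilde O(\sqrt{dT}+B)$.

**Theorem 2.** Let $d\ge2$ and $1\le B\le T/4$, and fix either discipline. For every learner, there is a linear instance on $\mathcal X=[-1,1]^d$, with independent Poisson requests, on which
$$\mathrm{Regret}(T)\gtrsim T\wedge(\sqrt{dT}+B).$$
The bound $\mathrm{Regret}(T)\gtrsim B$ holds even if the learner knows $P$ and $\eta$.

Since $\mathrm{OPT}\le T$, the two theorems determine the minimax regret up to logarithmic factors. For $B\le\sqrt{dT}$, the rate is that of a two-action linear contextual bandit with immediate feedback. The last claim of Theorem 2 shows that the warm-start guarantee of Ji et al., which vanishes for a perfect prior on the utility, cannot carry over when the delay law is unknown.

## 4 Conclusion and Future Work

Learning to run a bank of $B$ slots costs $\tilde\Theta(T\wedge(\sqrt{dT}+B))$ hits in the worst case, however long the delays are. Three questions remain. Our algorithm enumerates candidates and solves their dynamic programs, and its logarithmic factors are large, so an efficient counterpart is open. We assume i.i.d. features, whereas the surrogate analysis of Ji et al. allows arbitrary ones. Finally, for dependent requests, we do not know the regret against policies that react to individual hits.

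## References

- R. Bhattacharjee and G. Mahajan. Learning what to remember. *ALT*, 2022.
- L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.
- A. Bura et al. Learning to cache and caching to learn: Regret analysis of caching algorithms. arXiv:2004.00472, 2020.
- M. Dudík et al. Efficient optimal learning for contextual bandits. *UAI*, 2011.
- D. Helmbold, N. Littlestone and P. Long. Apple tasting. *Information and Computation*, 2000.
- K. Ji et al. Learning personalized memory gating from delayed one-sided feedback. arXiv:2610.23812, 2026.
- Q. Kang et al. Learning what to remember: Observability-safe memory retention via constrained optimization for long-horizon language agents. arXiv:2606.10616, 2026.
- R. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory Probab. Appl.*, 1959.
- M. Leconte et al. Placing dynamic content in caches with small population. arXiv:1601.03926, 2016.
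- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
- R. Myerson. Optimal auction design. *Math. Oper. Res.*, 1981.
- G. Paschos et al. Learning to cache with no regrets. arXiv:1904.09849, 2019.
- A. Rényi. Théorie des éléments saillants d'une suite d'observations. *Ann. Fac. Sci. Univ. Clermont-Ferrand*, 1962.
- A. Ryabchenko, I. Attias and D. Roy. Capacity-constrained online learning with delays: Scheduling frameworks and regret trade-offs. arXiv:2503.19856, 2025.
- A. Ryabchenko, I. Attias and D. Roy. Capacity-constrained online convex optimization with delayed feedback. arXiv:2606.11711, 2026.
- O. Schlisselberg, M. Zhang and Y. Mansour. Near-optimal stochastic linear bandits with delay. arXiv:2606.16656, 2026.
- Y. Sun, B. Cao and W. Lam. When classic cache policies fail: Learning-augmented replacement for semantic retrieval buffers. arXiv:2607.00394, 2026.
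- S. Traverso et al. Temporal locality in today's content caching: Why it matters and how to model it. *ACM SIGCOMM CCR*, 2013.
- C. Vernade et al. Linear bandits with stochastic delayed feedback. *ICML*, 2020.
- V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.
- L. Weber, A. Bušić and J. Zhu. Reinforcement learning and regret bounds for admission control. arXiv:2406.04766, 2024.
- X. Zhang and W. C. Cheung. Online resource allocation for reusable resources. arXiv:2212.02855, 2022.

## A Missing Proofs from Section 3

Lemmas 8–12 are stated and proved in Appendix B.

For the upper bound, replace $\eta$ by its approximation in $\mathcal G$ and round $F$ down to multiples of $1/T$, keeping both names. Then $|\mathbb E[N_t(a)\mid x_t]-\eta(x_t)F(a)|\le2/T$. Choose a candidate $M^\star=(\eta,F,Q^\star)$ with $\|Q^\star-\eta^\downarrow\|_1\le2/T$. An optimal policy uses features only through their utilities, so
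$$\mathrm{OPT}\le V_T(M^\star)+4.\tag{4}$$

Each high-probability claim below concerns one stage. Given the earlier history and the earlier claims, it fails with probability at most $(2T\Lambda)^{O(1)}e^{-\Omega(\Lambda)}$. There are at most $\Lambda^2$ steps, each with $O(\Lambda^4)$ runs. For large $C_0$, all claims therefore hold with probability at least $1-1/T$. Expectations concerning a run are conditional on the history at its start. Constants hidden by $\lesssim$ do not depend on $C_0$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) says that an empirical distribution function from $n$ samples is uniformly $\epsilon$-accurate, except with probability $2e^{-2n\epsilon^2}$. Apply it to every $g\in\mathcal G$. Then $M^\star$ passes the quantile check, and every score $g$ and every survivor $M$ of Stage 1 satisfy
$$|\hat u_g-u_g|\le\epsilon,\qquad\|Q_M-g_M^\downarrow\|_1\le3\epsilon.\tag{5}$$
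Note that $n\epsilon\le r$, and that $s$ and all bin lengths are at least $\Lambda^3\epsilon$. Hence, for every bin $b$ and every monotone $y$ with values in $[0,K]$,
$$|b|/2\le\mathbb P(\hat u_g\in b)\le2|b|,\qquad\mathbb E|y(\hat u_g)-y(u_g)|\le2K\epsilon.\tag{6}$$
The first bound also holds for $\mathbb P(S_t=b)$. The distribution function of $Z_t$ is within $\epsilon$ of the identity at bin endpoints and is linear between them, so Lemma 11 applies.

### A.1 Proof of the Confidence Bounds

For a run, define the measure $\mu_a=\sum_{t:L'_t\ge a}\mathrm{Law}(x_t\mid S_t)$. It is nonincreasing in $a$.

**Lemma 1.** With high probability, a run does not refute $M^\star$, and every $M$ that it does not refute satisfies, for all $a$,
$$\int\Big(\sqrt{g_MF_M(a)}-\sqrt{\eta F(a)}\Big)^2d\mu_a\le9\beta.$$

*Proof.* Fix $a$. Let $G=g_MF_M(a)$, $G^\star=\eta F(a)$ and $\phi=(G^\star-G)/(G^\star+G)$. There are at most $(T+1)|\mathcal G|$ such functions. All sums below are over $\{t:L'_t\ge a\}$.

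Decisions within a run do not use its requests. Conditionally on the features and the learner's randomness, the $N_t(a)$ are therefore independent and obey Assumption 1. Apply Chernoff's method with exponents $\pm\phi(x_t)/4$, using $e^z-1-z\le z^2$ for $|z|\le1$. A union bound gives
$$\Big|\sum\phi\,(N_t(a)-G^\star)\Big|\le\tfrac14\sum\phi^2G^\star+\beta\le\tfrac14\chi+\beta,\qquad\text{where }\chi=\sum\phi\,(G^\star-G).$$
The rounding error, at most $3$, is absorbed in $\beta$. Thus $M^\star$ is not refuted.

If $M$ passes its test against $M^\star$, then
$$\chi=\sum\phi\,(N_t(a)-G)-\sum\phi\,(N_t(a)-G^\star)\le\chi/2+2\beta.$$
Hence $\sum(\sqrt G-\sqrt{G^\star})^2\le\chi\le4\beta$. Given all the $Z_t$ and $U_t$, these summands are independent and lie in $[0,1]$. Inequality (15) of Appendix B and a union bound finish the proof. ∎

Now fix a step $(n,s)$. Normalize every candidate to have mean score $s$:
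$$\psi_M=s\,g_M/\mathbb Eg_M,\qquad\Phi_M=F_M\,\mathbb Eg_M/s.$$
If $\mathbb Eg_M=0$, take $\psi_M\equiv s$. In all cases $\psi_M\Phi_M=g_MF_M$ almost surely. Write $\psi,\Phi$ for the functions of $M^\star$. This normalization does not depend on $n$. For $M\in\mathcal C^s$ after Stage 1, (5) gives $s/4\le\mathbb Eg_M\le2s$, so
$$g_M/2\le\psi_M\le4g_M,\qquad F_M/4\le\Phi_M\le2F_M.\tag{7}$$

**Lemma 2.** With high probability, after Stage 1, every $a\in\mathcal A$ and every survivor $M$ satisfy $\Phi(a)>0$ and $|\Phi_M(a)/\Phi(a)-1|\lesssim\Lambda^{-1/2}$. If moreover $M\in\mathcal C^s$ and $\sigma\in\Sigma$ is one of its schedules, then
$$F_M/8\le\Phi\le4F_M\ \text{ on }\mathcal A,\qquad\sigma[1,F_M\mathbf 1_{\mathcal A^c}]\le\Lambda^2r.\tag{8}$$

*Proof.* For $a\in\mathcal A$, we have $c_1(a)\ge\Lambda r$. Apply Lemma 9 with $Y=B$ to the schedule in (1). With probability at least $1/16$, a run of it has at least $c_1(a)/8$ facts with $L'_t\ge a$. With high probability, one of the repetitions does.

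Because of the probes, $\mathrm{Law}(x_t\mid S_t)\ge(\gamma/2)P$. That run therefore has $\mu_a\ge\gamma c_1(a)P/16$. Lemma 1 and the reverse triangle inequality in $L^2(P)$ give, for every survivor,
$$c_1(a)\Big(\sqrt{\Phi_M(a)}-\sqrt{\Phi(a)}\Big)^2\le\frac{144\beta}{\gamma s}\le144r.$$
By (7), the candidate witnessing $a\in\mathcal A$ has $c_1(a)\Phi_M(a)\ge\Lambda r/4$. Hence $c_1(a)\Phi(a)\gtrsim\Lambda r$, and the ratio bound follows for every survivor. Together with (7), it gives the first part of (8).

Outside $\mathcal A$, we have $F_M\le1\wedge\Lambda r/c_1$. Lemma 10 gives the second part. ∎

From now on, $\mu_a$ is summed over all runs of the step. Lemma 1 then holds with $\tilde O(\beta)$ in place of $9\beta$. Put $\nu(a)=\int\psi\,d\mu_a$ and $H(a)=\Phi(a)\nu(a)$. The next lemma finds a single rescaling of each candidate that is accurate at all ages.

**Lemma 3.** Every survivor $M$ of the step has a constant $\alpha_M\in[1/2,2]$ such that $\Delta_M(a)=|\Phi_M(a)/(\alpha_M\Phi(a))-1|$ satisfies
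$$\Delta_M(a)\lesssim\Lambda^{-1/2},\qquad H(a)\Delta_M(a)=\tilde O(r)\qquad\text{for all }a\in\mathcal A.$$

*Proof.* If $\mathcal A$ is empty, take $\alpha_M=1$. Otherwise let $\vartheta=\sqrt{\Phi/\Phi_M}$ on $\mathcal A$. Lemmas 1 and 2 give
$$\big\|\sqrt{\psi_M}-\vartheta(a)\sqrt\psi\big\|^2_{L^2(\mu_a)}=\tilde O\big(\beta/\Phi(a)\big).$$
Let $a\le a'$ both lie in $\mathcal A$. Since $\mu_{a'}\le\mu_a$ and $\Phi(a)\le\Phi(a')$, the triangle inequality in $L^2(\mu_{a'})$ yields
$$|\vartheta(a)-\vartheta(a')|^2\,\Phi(a)\nu(a')=\tilde O(\beta).$$
Multiply this by $\Phi(a')\nu(a)=\int\eta F(a')\,d\mu_a=\tilde O(n)$. We obtain the symmetric bound
$$|\vartheta(a)-\vartheta(a')|^2H(a)H(a')=\tilde O(r^2).$$
Let $a^*$ maximize $H$ on $\mathcal A$, and set $\alpha_M=\vartheta(a^*)^{-2}$. Then $H(a)|\vartheta(a)-\vartheta(a^*)|=\tilde O(r)$. By Lemma 2, $|\vartheta-1|\lesssim\Lambda^{-1/2}$, so $\Delta_M(a)\lesssim|\vartheta(a)-\vartheta(a^*)|$. Both claims follow. ∎

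### A.2 Accuracy of the Scores

Given constants $\alpha_M\in[1/2,2]$, define the truncated scores and their quantile functions:
$$f=\psi\wedge8,\qquad f_M=(\alpha_M\psi_M)\wedge8,\qquad q=f^\downarrow,\qquad q_M=f_M^\downarrow.$$
By (7), the truncation has no effect when $M\in\mathcal C^s$. The *error* of the survivors, with these constants, is
$$\mathcal E=\max_{M,g}\mathbb E\big[W(u_g)\,|f_M-f|\big],$$
where $M$ ranges over all survivors and $g$ over all surviving scores.

**Lemma 4.** Every survivor $M$ and every surviving score $g$ satisfy
$$\int W|q_M-q|\le2\mathcal E,\qquad\mathbb E\big[W(\hat u_g)\,|f-q(\hat u_g)|\big]\lesssim\mathcal E+r.$$

*Proof.* Fix $p$, and let $A=\{u_{g_M}\le p\}\cup\{u_\eta\le p\}$. On $[0,p)$, the quantile functions of $f_M\mathbf 1_A$ and $f\mathbf 1_A$ are $q_M$ and $q$. Passing to quantile functions contracts $L^1$ distance, so
$$\int_0^p|q_M-q|\le\mathbb E[\mathbf 1_A|f_M-f|].$$
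The weight $W$ is a nonnegative combination of indicators $\mathbf 1_{[0,p]}$, and $\eta$ survives. This proves the first bound.

For $g=g_M$, we have $f_M=q_M(u_g)$ almost surely. Hence $\mathbb E[W(u_g)|f-q(u_g)|]\le3\mathcal E$. Applying (6) to $W$ and to $q$ replaces $u_g$ by $\hat u_g$ at a cost of $O(n\epsilon)$. ∎

**Lemma 5.** Consider a run of length at most $2n$ that uses the bins and rank estimates of step $(n,s)$ and a probe rate $\gamma\le r/(ns)$. Suppose its scores come from survivors with error $\mathcal E$, and its schedule $\sigma$, of a candidate $M$, has $w_\sigma\le4W$. Then
$$\mathbb E\sum_tF_M(L_t)\,|f(x_t)-q(U_t)|\lesssim\mathcal E+\rho.$$

*Proof.* By Lemma 11, replacing $q(U_t)$ by $q(Z_t)$ costs $O(r)$. The probes then contribute at most $2n\gamma(\mathbb Ef+\int q)\le4r$.

Let $e_b=\mathbb E_{g\sim\lambda}\mathbb E[|f-q(\hat u_g)|\mathbf 1\{\hat u_g\in b\}]$, and condition on all the $Z_t$ and $U_t$. For a fact with $S_t=b$, the non-probe part of $|f(x_t)-q(Z_t)|$ has conditional mean at most $e_b/\mathbb P(S_t=b)+\operatorname{osc}_bq$. By Lemma 11 and (2),
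$$\mathbb E\sum_{t:S_t=b}F_M(L_t)\le\int_bw_\sigma+O(r)\lesssim\rho.$$
The oscillations sum to at most $8$, and the last bin contributes $O(\rho)$. On every other bin, $\rho/\mathbb P(S_t=b)\le2W(b)$. The total is thus $O(\rho+\sum_bW(b)e_b)$, and Lemma 4 applies. ∎

Let $\mathcal E_n$ be the error at the end of step $(n,s)$, with the constants of Lemma 3. Let $\mathcal E_n^-$ be the error of the survivors of Stage 1, for the same weight $W$ but with the constants from step $(n/2,s)$. In the group's first step, take these earlier constants to be $1$ and put $\mathcal E_{n/2}=0$.

**Lemma 6.** With high probability, $\mathcal E_n^-$ and $\mathcal E_n$ are both $\tilde O(r)$.

*Proof.* **Carrying the error forward.** Splitting schedules gives $\bar w_n\le2\bar w_{n/2}$. By (2), $W_n\le4W_{n/2}$ on the full bins of step $(n,s)$. The other bins have total weight at most $\Lambda\rho$. Hence
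$$\mathcal E_n^-\le4\mathcal E_{n/2}+8\Lambda\rho.\tag{9}$$
This also holds in the group's first step, where $\mathcal E_n^-\le2ns\le4\rho$.

**Coverage.** For a class $k=(i,j)$, let $W_k=n2^{-i}$ and $a_k=\min\mathcal A_{ij}$. Fix a bin $b\subseteq I_k$. Since $w_{\sigma_i}$ is nonincreasing, $\sigma_i[\mathbf 1_b,F_{M_i}]\ge\rho$. By (8) and the choice of $j$,
$$\sigma_i[\mathbf 1_b,F_{M_i}\mathbf 1_{\mathcal A_{ij}}]\ge\rho/(2\Lambda).$$
By (2), the same functional is at most $2\rho$ for every schedule of $M_i$ in $\Sigma$.

Apply Lemma 9 with $Y=B+\#\{t:U_t\in b,\ S_t\ne b\}$, whose mean is $O(r)$ by Lemma 11. With probability $\Omega(1/\Lambda)$, a run of $\sigma_i$ has at least $2^j\rho/(8\Lambda)$ facts with $S_t=b$ and $L_t'\ge a_k$. With high probability, this happens for every bin in some repetition. Now $\mathbb P(S_t=b)\le2\rho/W_k$, and $\Phi(a_k)\ge2^{-j}/16$ by (8). Summing over $b\subseteq I_k$ gives the inequality of measures
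$$\Phi(a_k)\,\mu_{a_k}\gtrsim\Lambda^{-1}W_k\,\pi_k\,P.\tag{10}$$

**Decomposition.** Fix a survivor $M$ of the step and a surviving score $g$. Let
$$\psi_k=\psi_M\Phi_M(a_k)/\Phi(a_k),\qquad e_k=|(\psi_k\wedge8)-f|,\qquad\Delta_k=\Delta_M(a_k).$$
Since $\psi_k=(1\pm\Delta_k)\alpha_M\psi_M$ and $\Delta_k\le1/2$,
$$|f_M-f|\le e_k+2\Delta_k(\psi_k\wedge8)\le2e_k+2\Delta_kf.\tag{11}$$

**The first term.** We have $e_k\le8$ and $e_k\le6|\sqrt{\psi_k}-\sqrt\psi|$. Lemma 1 and (10) therefore give $W_k\mathbb E[(\pi_k+\epsilon^2)e_k^2]=\tilde O(\beta)$. By Cauchy–Schwarz, (3) and $W_k\le n$,
$$\sum_kW_k\,\mathbb E[e_k\mathbf 1\{\hat u_g\in I_k\}]=\tilde O(\sqrt{n\beta}).$$

**The second term.** Put $m_k(g)=W_k\mathbb E[f\mathbf 1\{\hat u_g\in I_k\}]$, $\tau_k=W_k\int_{I_k}q$, and
$$\delta_k(g)=W_k\,\mathbb E\big[|f-q(\hat u_g)|\mathbf 1\{\hat u_g\in I_k\}\big]+2\rho\sum_{b\subseteq I_k}\operatorname{osc}_bq.$$
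For every score $g'$ surviving Stage 1, (6) and Lemma 4 give
$$\tau_k/2-\delta_k(g')\le m_k(g')\le2\tau_k+\delta_k(g'),\qquad\sum_k\delta_k(g')\lesssim\mathcal E_n^-+\rho.$$
Consequently,
$$m_k(g)\le4\,\mathbb E_{g'\sim\lambda}[m_k(g')+\delta_k(g')]+\delta_k(g).$$
By (10), $\mathbb E_{g'\sim\lambda}m_k(g')=W_k\mathbb E[\pi_kf]\lesssim\Lambda H(a_k)$. The two bounds of Lemma 3 now yield
$$\sum_k\Delta_km_k(g)\le\tilde O(r)+O(\Lambda^{-1/2})\,\mathcal E_n^-.$$

**Contraction.** Bins that are not full contribute at most $16\Lambda\rho$ to $\mathbb E[W(\hat u_g)|f_M-f|]$. Replacing $\hat u_g$ by $u_g$ costs $O(r)$. Thus (11) gives
$$\mathcal E_n\le\Lambda^{C}r_n+C\Lambda^{-1/2}\mathcal E_n^-$$
for an absolute constant $C$. For large $C_0$, combining this with (9) gives $\mathcal E_n\le\Lambda^{C'}r_n+\mathcal E_{n/2}/2$, where $C'$ is also absolute. By induction, $\mathcal E_n\le2\Lambda^{C'}r_n$. Inequality (9) then bounds $\mathcal E_n^-$. ∎

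### A.3 Accuracy of the Values

**Lemma 7.** With high probability, the following holds at the end of step $(n,s)$. For every $M'\in\mathcal C^s$, every schedule $\sigma$ of $M'$ of length at most $n$, and every survivor $M$ in any group,
$$\sigma[Q_{M'},F_{M'}]-\tilde O(r)\le\sigma[q,\Phi\mathbf 1_{\mathcal A}]\le\sigma[Q_M,F_M]+\tilde O(r).$$

*Proof.* Write $Q_0=Q_{M_0}$, and let $c=c_{Q_0}$ be the function used in Stage 2. Let $q_0$ be $q_{M_0}$ computed with the constant used in $\mathcal E_n^-$. Put $D=|Q_0-g_{M_0}^\downarrow|+|q_0-q|$. By (7), $g_{M_0}^\downarrow/4\le q_0\le8g_{M_0}^\downarrow$. Together with (5) and Lemmas 4 and 6, this gives
$$Q_0\le4q+4D,\qquad q\le8Q_0+8D,\qquad\int WD=\tilde O(r).\tag{12}$$

We first show that
$$\Phi(a)c(a)\le32H(a)+\tilde O(r)\qquad\text{for all }a\in\mathcal A.\tag{13}$$
This is immediate if $c(a)<1$, because $\Phi(a)\le4$. Otherwise take the schedule and the age $a'$ from (1), and let $M''$ be the schedule's candidate. For one run of it, define
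$$Y=B+\sum_t\mathbf 1\{L_t\ge a'\}\big(Q_0(U_t)-4\,\mathbb E[f(x_t)\mid S_t]\big)_+.$$
By (8), $\Phi(a)\mathbf 1\{L_t\ge a'\}\le4F_{M''}(L_t)$. Conditional Jensen, (12) and Lemmas 5 and 6 give
$$\Phi(a)\,\mathbb EY\le4B+16\,\mathbb E\sum_tF_{M''}(L_t)\big(D(U_t)+|q(U_t)-f(x_t)|\big)=\tilde O(r).$$
If $c(a)<8\,\mathbb EY$, this proves (13). Otherwise Lemma 9 applies, with success probability at least $1/16$. With high probability, some repetition then has
$$c(a)/8\le\sum_tQ_0(U_t)\mathbf 1\{L_t\ge a'\}-Y\le4\sum_{t:L_t'\ge a'}\mathbb E[f(x_t)\mid S_t]\le4\nu(a).$$
This again proves (13).

By (13) and Lemma 3, $\Phi\Delta_M\le1\wedge\tilde O(r)/c$ on $\mathcal A$. Lemma 10 gives $\sigma[Q_0,\Phi\Delta_M\mathbf 1_{\mathcal A}]=\tilde O(r)$. By (12), (8) and $w_\sigma\le2W$, the same bound holds with $q$ in place of $Q_0$.

Now use the constants of Lemma 3, and put $J(M)=\sigma[q_M,\alpha_M^{-1}\Phi_M\mathbf 1_{\mathcal A}]$. On $\mathcal A$, we have $\alpha_M^{-1}\Phi_M\le8F_{M'}$. Lemmas 4 and 6 therefore give
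$$\big|J(M)-\sigma[q,\Phi\mathbf 1_{\mathcal A}]\big|\le16\int W|q_M-q|+\sigma[q,\Phi\Delta_M\mathbf 1_{\mathcal A}]=\tilde O(r).\tag{14}$$
Since $q_M\alpha_M^{-1}\Phi_M\le g_M^\downarrow F_M$, (5) gives $J(M)\le\sigma[Q_M,F_M]+3r$. For $M'$ the truncation has no effect, so (5) and (8) give $J(M')\ge\sigma[Q_{M'},F_{M'}]-3r-\Lambda^2r$. Applying (14) to $M$ and to $M'$ proves the lemma. ∎

### A.4 Main Theorem

*Proof of Theorem 1.* Consider a run in step $(n,s)$ that starts before any claim has failed. Let its schedule $\sigma$ belong to $M$ and have length $h\le n$. A run cut short by the horizon is a shorter schedule. We show that the run earns at least $V_h(M^\star)-\tilde O(r)$ in expectation.

**The candidate's value is high enough.** We claim that $V_h(M^\star)\le V_h(M)+\tilde O(r)$. If $M^\star$ was in no active group in epoch $n/2$, then $V_h(M^\star)\le n\int Q^\star\le2\rho$.

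Otherwise, take a schedule $\sigma^\star$ of $M^\star$ of length $h$ and split it. Apply Lemma 7 to the pieces, at the step of $M^\star$'s group in epoch $n/2$. The candidate $M$ survived that step. With Lemma 8,
$$V_h(M^\star)-2B\le\sigma^\star[Q^\star,F]\le\sigma^\star[Q_M,F_M]+\tilde O(r)\le V_h(M)+\tilde O(r).$$

**The run nearly attains that value.** By Lemma 8, it suffices to show that the run earns at least $\sigma[Q_M,F_M]-\tilde O(r)$. In the group's first step this is trivial, since $\sigma[Q_M,F_M]\le ns\le2\rho$.

Otherwise, let $\mathcal A'$ be the set of relevant ages of step $(n/2,s)$. Using $\eta F\ge f\Phi\mathbf 1_{\mathcal A'}$ and (8),
$$\begin{aligned}\mathbb E\sum_tN_t(L_t')&\ge\mathbb E\sum_t\eta(x_t)F(L_t)-B-2\\&\ge\sigma[q,\Phi\mathbf 1_{\mathcal A'}]-4\,\mathbb E\sum_tF_M(L_t)|f(x_t)-q(U_t)|-B-2.\end{aligned}$$
Split $\sigma$ and apply Lemma 7 at step $(n/2,s)$. This shows that the first term is at least $\sigma[Q_M,F_M]-\tilde O(r)$.

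The second term is $\tilde O(r)$ by Lemmas 5 and 6. In Stage 1, Lemma 5 applies with the previous bins, because $w_\sigma\le2\bar w_{n/2}\le4W_{n/2}$ and $r_n/n\le r_{n/2}/(n/2)$. In Stages 2 and 3, it applies with the new bins and error $\mathcal E_n^-$.

**Summing over runs.** If $M^\star$ is in no active group at the last epoch $n>T/2$, then $V_T(M^\star)\le2\rho_n$, and (4) proves the theorem. Otherwise its step in that epoch would contain two runs of length $n$. So, when no claim fails, the runs fill all $T$ rounds.

There are $O(\Lambda^6)$ runs, and Lemma 8 gives $V_T(M^\star)\le\sum_{\rm runs}(V_h(M^\star)+B)$. Sum the conditional bounds over the runs that start before a failure. The failure event costs at most $T\cdot T^{-1}$. With (4), the regret is $\tilde O(\sqrt{T\beta}+B)$. ∎

### A.5 Lower Bound

*Proof of Theorem 2.* We give two families of instances. By Remark 1, on each of them every policy earns $\mathbb E\sum_t\eta(x_t)F(L_t)$.

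**The dimension term.** Let $d'=(d-1)\wedge T$ and $\Delta=\sqrt{d'/T}/96$. Draw $\omega\in\{\pm1\}^{d'}$ uniformly. Let $x_t=(1,\zeta_te_{i_t})$, where $\zeta_t\in\{\pm1\}$ and $i_t\in[d']$ are independent and uniform. Set
$$\eta(x_t)=\tfrac12+\Delta v_t,\qquad v_t=\zeta_t\omega_{i_t},\qquad F(a)=1\wedge\frac a{3B}.$$
Every policy has $\sum_tF(L_t)\le K:=\frac1{3B}\sum_t(t\wedge B)$.

Fix $t$, and condition on all features and on all coordinates of $\omega$ except $\omega_{i_t}$. Flipping this coordinate changes the request process of each fact with index $i_t$ by a KL divergence of at most $16\Delta^2$. The expected number of such facts is at most $2T/d'$. Pinsker's and Jensen's inequalities give
$$\mathbb E[v_tF(L_t)]\le2\Delta\sqrt{T/d'}=1/48.$$
The learner therefore earns at most $K/2+\Delta T/48$.

Now consider the following FIFO policy, which knows $\omega$. It admits the first $B$ facts and divides the later rounds into pairs, skipping an unpaired last round. In each pair, it admits the first fact if that fact has $v_t=1$, and otherwise admits the second. The bank always holds $t\wedge B$ facts, and all lifetimes are at most $2B+1$. Hence $\sum_tF(L_t)=K$.

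The first $B$ facts contribute zero to $\mathbb E\sum_tv_tF(L_t)$. The fact admitted from a pair has mean sign $1/2$. Its lifetime counted from the pair's second round is independent of that sign, and it gains an extra round only when the sign is positive. So every pair contributes a nonnegative amount. For at least $T/4$ pairs, that lifetime is at least $B$, and each of these pairs contributes at least $1/6$.

Thus $\mathrm{OPT}\ge K/2+\Delta T/24$ under both disciplines. The regret averaged over $\omega$ is at least $\Delta T/48\gtrsim T\wedge\sqrt{dT}$.

**The capacity term.** Let all features be equal and $\eta\equiv1$. Put $t_0=\lfloor T/4\rfloor\ge B$ and $m=T-t_0+1$. Consider
$$F_0(a)=\frac{a\wedge B}{8T},\qquad F_1(a)=F_0(a)+\tfrac12\mathbf 1\{a\ge m\}.$$
The two instances are indistinguishable until $\mathcal M_m$ has been chosen. So $k=\mathbb E|\mathcal M_m\cap[t_0]|$ is the same in both.

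Under $F_0$, admitting everything earns $(t\wedge B)/(8T)$ in round $t$, the maximum possible. Each fact counted by $k$ occupies a slot without earning in rounds $t_0+B,\dots,m$. There are at least $T/4$ such rounds, so the regret is at least $k/32$.

Under $F_1$, keeping the first $B$ facts earns at least $B/2$. Only facts counted by $k$ can reach age $m$, so the learner earns at most $B/8+k/2$. The regret is at least $3B/8-k/2$.

One of these two regrets is at least $B/64$. Taking the harder of the two families proves the theorem. ∎

## B Supplementary Lemmas

**Lemma 8.** Let $\sigma$ be a schedule of $M$ of length $h$. Then $w_\sigma$ is nonincreasing, and for every candidate $M'$,
$$\sigma[Q_M,F_M]\ge V_h(M)-2B,\qquad\sigma[Q_{M'},F_{M'}]\le V_h(M')+B.$$
Moreover, $0\le V_{h+h'}(M)-V_h(M)-V_{h'}(M)\le B$.

*Proof.* Fix the state before fact $t$ arrives. Given $U_t=u$, let $p(u)$ be the mean of $F_M(L_t)$, and let $o(u)$ be the mean future reward of all other facts. The policy could act as though the rank were $u'$. Optimality therefore gives
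$$Q_M(u)p(u)+o(u)\ge Q_M(u)p(u')+o(u').$$
Adding the same inequality with $u$ and $u'$ exchanged gives $(Q_M(u)-Q_M(u'))(p(u)-p(u'))\ge0$. Equal values of $Q_M$ are treated identically. Hence $p$ is nonincreasing, and so is $w_\sigma$.

The feasible lifetimes of new facts do not depend on the initial bank, and the initial facts are worth at most $B$ in total. So the optimal $h$-round value from any state lies in $[V_h,V_h+B]$. This proves the last claim.

If $T'$ rounds remain when $\sigma$ starts, its $h$ rounds collect at least $V_{T'}-V_{T'-h}-B\ge V_h-B$. At most $B$ of this comes from the initial facts, which proves the first inequality. For the second, the lifetimes $L_t'$ are those of a feasible $h$-round policy, and at most $B$ of them differ from $L_t$. ∎

**Lemma 9.** Let $y,\Psi$ take values in $[0,1]$, with $\Psi(0)=0$. For a schedule $\sigma$ of $M$ of length at most $n$, let $X=\sum_ty(U_t)\Psi(L_t)$ and $v=\mathbb EX>0$. Suppose $\sigma'[y,\Psi]\le\bar v$ for all schedules $\sigma'$ of $M$ of length at most $n$. If $Y\ge0$ and $\mathbb EY\le v/4$, then
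$$\mathbb P(X-Y\ge v/4)\ge\frac v{8(\bar v+B+1)}.$$

*Proof.* Let $X_t$ be the $t$-th summand. It is known at the stopping time $\tau_t=t+L_t$, and
$$X^2\le2\sum_tX_t\sum_{t':\tau_{t'}\ge\tau_t}X_{t'}.$$
At most $B+1$ facts in the inner sum have arrived by round $\tau_t$. Given the history through that round, the later facts form a schedule of $M$. Hence $\mathbb EX^2\le2v(\bar v+B+1)$.

Let $E=\{X-Y\ge v/4\}$. Then $3v/4\le\mathbb E(X-Y)\le v/4+\mathbb E[X\mathbf 1_E]$. By Cauchy–Schwarz, $\mathbb P(E)\ge v^2/(4\,\mathbb EX^2)$. ∎

**Lemma 10.** Let $\sigma$ have length at most $n$, let $0\le y\le1$, and let $R\ge1$. Suppose $c(a)\ge\sigma[y,\mathbf 1_{\ge a}]$ and $0\le\Psi(a)\le1\wedge R/c(a)$ for all $a\ge1$, with $\Psi(0)=0$. Then $\sigma[y,\Psi]\le R(1+\log n)$.

*Proof.* With $S(a)=\sigma[y,\mathbf 1_{\ge a}]\le n$,
$$\sigma[y,\Psi]\le\sum_{a\ge1}\big(S(a)-S(a+1)\big)\Big(1\wedge\frac R{S(a)}\Big)\le\int_0^n\Big(1\wedge\frac Rz\Big)dz\le R(1+\log n).\qquad∎$$

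**Lemma 11.** Let the $Z_t$ be i.i.d. with a continuous distribution function $\Gamma$ satisfying $|\Gamma(p)-p|\le\epsilon$ on $[0,1]$. Then the $U_t$ of Section 3.2 are i.i.d. uniform. For every monotone $y:[0,1]\to[0,1]$,
$$\mathbb E\sum_{t\le h}|y(U_t)-y(Z_t)|\le h\epsilon+4\sqrt h.$$

*Proof.* The ordering of $Z_1,\dots,Z_h$ is a uniform permutation. The counts $\#\{i<t:Z_i<Z_t\}$ encode it bijectively, so they are independent and uniform on $\{0,\dots,t-1\}$. This proves the first claim.

For the second, it suffices to take $y=\mathbf 1_{[0,p]}$. Each of the events $\{Z_t\le p\}$ and $\{U_t\le p\}$ says that $Z_t$ lies in an initial segment of the sorted sample $Z_1,\dots,Z_t$. The first segment has size $\mathrm{Bin}(t,\Gamma(p))$, and the second has size within one of $tp$. The position of $Z_t$ is uniform and independent of both sizes. The events therefore differ with probability at most $\epsilon+2/\sqrt t$. Sum over $t$. ∎

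We also use the following standard bound. If $z_t\in[0,1]$ is an adapted sequence, then with probability at least $1-e^{-\beta/2}$,
$$\sum_t\mathbb E_{t-1}z_t\le2\sum_tz_t+\beta.\tag{15}$$
It follows from $\mathbb E_{t-1}e^{-z_t}\le\exp(-\mathbb E_{t-1}z_t/2)$ and Markov's inequality.

**Lemma 12.** From $n$ features drawn after the classes, rank estimates and surviving scores are fixed, one can construct a distribution $\lambda$ that satisfies (3) with high probability.

*Proof.* Give each surviving score weight one. At sample $t$, let $\lambda_t$ be the normalized weights, and let $\pi_{k,t}$ be the corresponding class probabilities. Multiply the weight of $g$ by $1+z_t(g,x_t)$, where
$$z_t(g,x)=\sum_k\frac{\epsilon^2\,\mathbf 1\{\hat u_g(x)\in I_k\}}{\pi_{k,t}(x)+\epsilon^2}\in[0,1].$$
The total weight grows by a factor of at most $1+\Lambda^2\epsilon^2$ per sample. Since $\log(1+z)\ge z/2$ on $[0,1]$, every $g$ satisfies
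$$\sum_tz_t(g,x_t)\le2\log|\mathcal G|+2\Lambda^2\beta.$$
By (15) and a union bound, $\sum_t\mathbb E_xz_t(g,x)\lesssim\Lambda^2\beta$ for all $g$. Take $\lambda=\frac1n\sum_t\lambda_t$. Dividing by $n\epsilon^2=\beta$ and using the convexity of $p\mapsto1/(p+\epsilon^2)$ gives (3). ∎
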